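# LEARNING THE HYPERPARAMETERS OF AN ADAPTIVE PÓLYA TREE

Claude

*Autonomous unpublished manuscript*

The adaptive Pólya tree is tuned by maximizing its marginal likelihood over a global shrinkage level, a stickiness coefficient, and the number of shrinkage states. We determine which of these can be learned from one sample. We take the data to come from the process itself, on a fixed and untruncated dyadic partition, with pseudo-counts that increase tenfold from state to state and hyperparameters in a compact set. When the generating tree is infinite, the estimates of the stickiness and of the largest pseudo-count converge at rate $n^{-\theta/2}$, where $\theta\in(0,1)$ is a Malthusian exponent. Their limit is mixed normal, and the likelihood ratio statistic is asymptotically $\chi^2_2$. No mixing condition on the hidden states is needed. The number of states is then estimated consistently under unrestricted transitions, but it has no consistent estimator under decelerating ones. For a decelerating process with several states, the evidence against the one-state model diverges with positive probability exactly when the stickiness exceeds the logarithm of the golden ratio.

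*AMS 2000 subject classifications:* Primary 62C12, 62F12; secondary 62G07, 60J80.

*Keywords and phrases:* Pólya tree, empirical Bayes, hidden Markov tree, local asymptotic mixed normality, branching random walk.

## 1. Introduction

A Pólya tree [6, 12] builds a random distribution by bisecting the sample space repeatedly and dividing each region's mass according to a Beta variable. The optional Pólya tree (OPT) of Wong and Ma [18] lets the bisection stop at random. Ma's adaptive Pólya tree (APT) [14] adds $T$ hidden shrinkage states, which determine the Beta pseudo-counts and evolve down the tree as a Markov chain. Its default specification has three hyperparameters: the global shrinkage parameter $c$, the stickiness coefficient $\gamma$, and $T$. Ma chooses them by maximizing the marginal likelihood, and compares the APT with the OPT through the ratio of the maximized likelihoods.

Do the fitted values estimate anything? However large the sample is, it comes from a single draw of the prior. Most observations fall in stopped regions, where their positions say nothing about the hyperparameters. The states are never observed, and at the finest scales that the sample reaches, neither are the stopping decisions.

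**Example 1.** Consider a decelerating APT, in which the shrinkage cannot decrease along a branch. Suppose that its largest pseudo-count is $1$ and $\gamma=\log 3$. With positive probability the tree is infinite, although every observation lies in a stopped region. A sample of size $n$ then visits about $\sqrt n$ regions of the tree, up to a factor that stays random in the limit. We will see that the fitted stickiness has error of order $n^{-1/4}$, and that neither $c$ nor $T$ can be estimated consistently.

We answer the question for both transition families proposed in [14], with the pseudo-counts used in its examples, when the data come from the model and the partition is fixed and untruncated. The main difficulty is that a sticky chain on a tree need not forget distant states quickly enough for the usual hidden Markov arguments. We use self-similarity instead. Revealing the states of the well-populated regions can only increase the Fisher information. Suitably normalized, the increased information is essentially an average of the original information at smaller sample sizes. These two facts force the normalized information to converge, and they force the gain from revealing the states to be negligible.

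Section 2 derives the local expansion of the marginal likelihood (Theorem 1), the limit law of the empirical Bayes estimate (Theorem 2), and the results on the number of states (Theorem 3). Section 3 works out examples, and Section 4 discusses the scope of the results.

We end the introduction with related work. Existing theory for these priors concerns the posterior of the distribution [14, 18, 4], or of the partition and the states [2]. We know of no earlier consistency theorem or limit law for the fitted hyperparameters, even when $T=1$. The closest results are those of Franssen and van der Vaart [7] and Koriyama, Matsuda and Komaki [11] for the Pitman–Yor process. The latter find one mixed normal estimate and one inestimable parameter, in a model with an explicit likelihood and no hidden states. For hidden Markov trees [5] observed at every vertex of the complete binary tree, Weibel [17] proves asymptotic normality of the maximum likelihood estimate when the transition densities are bounded below and the mixing rate is less than $1/2$. Here the tree is random and hidden, transitions may vanish, and the stickiness may have any positive value.

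Several of our tools are classical. The growth estimates follow Biggins [3], Nerman [15] and Karlin [10]. We use the missing information principle [16], and the idea of passing local normality from a richer experiment to a poorer one is due to Le Cam and Yang [13]. The passage from likelihood ratios to estimators follows Ibragimov and Has'minskii [8].

## 2. Method

### 2.1. The model and its growth exponent

Let $\Omega=[0,1)$, with uniform base measure, and let $A_0,A_1$ be the halves of a dyadic interval $A$. Any fixed binary partition that halves the base measure gives the same likelihood after relabeling.

The regions that arise in the construction are called *nodes*, and $\Omega$ is the first node. A node $A$ draws a state $S(A)=t\in\{1,\dots,T,\infty\}$ with probability $\rho_{s(A),t}$. Here the *type* $s(A)$ is the state of its parent, and $s(\Omega)=0$. If $t=\infty$, the random distribution $Q$ is uniform on $A$, and $A$ has no children. Otherwise $A_0$ and $A_1$ become nodes, and $Y(A)=Q(A_0)/Q(A)$ is drawn from $\beta_{\alpha_t}=\mathrm{Beta}(\alpha_t,\alpha_t)$, where
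$$\alpha_t=\tfrac12\,c\,10^{t-1}=a\,10^{t-T}.$$
Thus $a$ is the largest pseudo-count. Reading $\infty$ as $T+1$, the unrestricted and decelerating transitions of [14] are, for $1\le s\le T$,
$$\text{(U)}\quad \rho_{s,t}\propto e^{-\gamma|t-s|},\qquad\qquad \text{(D)}\quad \rho_{s,t}\propto e^{-\gamma(t-s)}\mathbf 1(t\ge s).$$

The hyperparameter $\eta=(a,\gamma)$ ranges over a compact rectangle $H\subset(0,\infty)^2$, and its true value $\eta_0$ is interior. The initial probabilities $\rho_{0,t}$ are positive and do not depend on $\eta$. In both families, $\rho_{s,T}$ and $\rho_{s,\infty}$ are bounded away from zero. In particular, $Q$ exists and has a density by [14, Theorem 1].

Given $Q$, the observations $\mathbf x=(x_1,\dots,x_n)$ are i.i.d. from $Q$, and $n(A)$ is the number in $A$. Their marginal likelihood is $M_n(\eta)$. We write $P_s$ for the joint law when the root has type $s$, and $P=P_0$. Let $\mathcal T$ be the set of nodes, and let $\mathcal E$ be the event that $\mathcal T$ is infinite. Quantities are evaluated at $\eta_0$ unless stated otherwise, and $C$ denotes a positive constant that may change from line to line.

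We often examine the nodes from the top down, revealing at each node its state and the masses, or the counts, of its children. The subtrees still to be examined are then conditionally independent, and the one at $A$, rescaled to $\Omega$, follows $P_{s(A)}$. We call this the *branching property*.

For $z\ge0$ and $Y_t\sim\beta_{\alpha_t}$, put $K_{s,t}(z)=2\rho_{s,t}EY_t^z$. The matrix $K(z)=(K_{s,t}(z))_{1\le s,t\le T}$ has row sums greater than $1$ at $z=0$, because $\rho_{s,\infty}<\rho_{s,s}$. Its row sums are less than $1$ at $z=1$, and its nonzero entries decrease strictly in $z$.

**Definition 1 (Growth exponent).** The exponent $\theta=\theta(\eta)$ is the unique $z\in(0,1)$ at which $K(z)$ has spectral radius $1$.

Under (U), the matrix $K(\theta)$ is positive. Under (D), it is triangular, its last column is positive, and its last diagonal entry is strictly the largest. Indeed, $\rho_{s,s}$ increases strictly with $s$, and $EY_t^\theta$ increases with $\alpha_t$ because $y^\theta+(1-y)^\theta$ decreases in $|y-1/2|$.

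In both cases, therefore, $1$ is a simple eigenvalue with a positive right eigenvector $v$, and $\theta$ and $v$ are smooth in $\eta$. We normalize $v_T=1$ and put $v_0=\sum_tK_{0,t}(\theta)v_t$. Under (D), the exponent does not depend on $T$, and it solves
$$\frac{2B(a+\theta,a)}{B(a,a)}=1+e^{-\gamma}.\tag{2.1}$$

### 2.2. The part of the tree that a sample visits

Let $\nu(x)$ count the nodes with $Q(A)\ge x$, and let $\nu_s(x)$ count those of type $s$.

**Lemma 1.** *The following hold under each $P_r$, $0\le r\le T$.*

(i) *For each $p\ge1$, $E_r\nu(x)^p\le C_px^{-p\theta}$, uniformly in $\eta\in H$ and $x>0$.*

(ii) *The sums $W_k=\sum Q(A)^\theta v_{s(A)}$ over the nodes of level $k$ converge in $L_2$ to a limit $W$ with mean $v_r$. Almost surely $\{W>0\}=\mathcal E$. In particular, $P_r(\mathcal E)>0$.*

(iii) *For $1\le s\le T$, $x^\theta\nu_s(x)\to b_sW$ in $L_1$ as $x\downarrow0$. The constants $b_s\ge0$ do not depend on $r$, and $b_T>0$.*

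(iv) *Almost surely, $\mathcal T$ and $W$ are functions of $Q$, and these functions do not depend on $r$.*

**Proof.** Since $K(\theta)v=v$, replacing a node by its children preserves the conditional mean of the total weight $Q(A)^\theta v_{s(A)}$. So $W_k$ is a martingale. Also, for $x\le1$, the total weight of the nodes at which the mass first falls below $x$ has mean at most $v_r$.

With probability at least $1/C$, a node with mass in $[x,2x)$ takes state $T$ and has $Y\in[1/4,1/2)$. It then contributes at least $x^\theta/C$ to that total weight. The expected number of nodes with mass in $[x,2x)$ is therefore at most $Cx^{-\theta}$. Summing over $x,2x,4x,\dots$ proves (i) for $p=1$.

Now examine the nodes of mass at least $x$ depth first, always visiting the lighter child first. At every step, the waiting nodes have masses at most $1,1/2,1/4,\dots$ in turn. The conditional expected number of remaining steps is thus always at most $Cx^{-\theta}$. Repeated use of Markov's inequality gives $P_r(\nu(x)>Ckx^{-\theta})\le2^{-k}$ for $k\ge1$, which proves (i).

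The $k$th increment of $W_k$ has variance at most $CE_r\sum_{\text{level }k}Q(A)^{2\theta}$. This decays geometrically, because $K(2\theta)$ has spectral radius less than $1$. So $W_k$ converges in $L_2$, and $\min_rP_r(W>0)>0$. On $\mathcal E$, the conditional probability of $\{W>0\}$ given the first $k$ levels never falls below this minimum. Lévy's zero–one law completes (ii).

For (iii), let $(\sigma_k,\zeta_k)$ be the following Markov random walk, started at $(r,0)$. It moves from type $s$ to type $t$ with probability $K_{s,t}(\theta)v_t/v_s$. On that move it adds $-\log Y$ to $\zeta$, where $Y$ has law proportional to $y^\theta\beta_{\alpha_t}(dy)$. Induction on the level gives, with $u=-\log x$,
$$x^\theta E_r\nu_s(x)=\frac{v_r}{v_s}\,E\sum_k\mathbf 1(\sigma_k=s,\ \zeta_k\le u)\,e^{-\theta(u-\zeta_k)}.$$
Each step leads to $T$ with probability at least $1/C$. The visits to $T$ therefore define a nonlattice renewal process with finite mean. The expected contribution of one cycle is an integrable function of $u$ whose product with $e^{\theta u}$ is nondecreasing, so it is directly Riemann integrable. By the key renewal theorem, the display converges to $v_rb_s$, with $b_T>0$.

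Condition on the masses and types down to level $k$. The conditional mean of $x^\theta\nu_s(x)$ converges boundedly to $b_sW_k$. By (i), its conditional variance is at most $C\sum_{\text{level }k}Q(A)^{2\theta}$. Letting $x\downarrow0$ and then $k\to\infty$ proves (iii).

Finally, the nonstopped nodes are almost surely the dyadic intervals with $Q(A_0)\ne Q(A_1)$. So $Q$ determines $\mathcal T$. It then determines $W$ through (iii), along a sequence $x\downarrow0$ for which the convergence is almost sure under every $P_r$. ∎

For $n>m$, let $\mathcal U=\mathcal U_n^m$ be the set of nodes with $n(A)>m$. Let $\mathcal L=\mathcal L_n^m$ be the set of nodes outside $\mathcal U$ whose parents are in $\mathcal U$.

**Lemma 2.** *The following hold under each $P_r$.*

(i) *Uniformly in $\eta\in H$, we have $E_r|\mathcal U_n^m|\le C\{n/(m+1)\}^\theta$ and $P_r(|\mathcal U_n^0|>Ckn^\theta)\le2^{-k}$.*

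(ii) *For $1\le j\le m$ and $1\le s\le T$, there are constants $\kappa_m(j,s)\ge0$, not depending on $r$, such that*
$$n^{-\theta}\,\#\{A\in\mathcal L:\ n(A)=j,\ s(A)=s\}\to\kappa_m(j,s)W\quad\text{in }L_1 .$$

(iii) *For each $\omega\in(0,1/2]$ and all large $m$,*
$$\sum_{j,s}\kappa_m(j,s)\le Cm^{-\theta},\qquad \sum_{j,s}\kappa_m(j,s)v_sj^\theta\le1,\qquad \sum_{j\ge(1-\omega)m}\kappa_m(j,T)\ge\frac{m^{-\theta}}{C_\omega}.$$

**Proof.** Let $N$ count the nodes of type $s$ in $\mathcal U$. Let $\xi$ be the $(m+1)$th smallest of $n$ independent uniform variables. Given $Q$ and the states, the mean of $N$ is the average of $\nu_s(\xi)$ over $\xi$. Moreover,
$$E\xi^{-\theta}=g_m\frac{\Gamma(n+1)}{\Gamma(n+1-\theta)},\qquad g_m=\frac{\Gamma(m+1-\theta)}{m!}\sim m^{-\theta}.$$
Lemma 1(i) now gives the mean bound in (i). The tail bound follows from the depth-first argument, with counts in place of masses. By Lemma 1(i) and (iii), the conditional mean of $n^{-\theta}N$ converges in $L_1$ to $g_mb_sW$.

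Deleting $x_i$ changes $N$ by at most the number of nodes that contain $x_i$ and have count $m+1$. Such nodes are nested. By the Efron–Stein inequality and the branching property, the expected conditional variance of $N$ is at most
$$2(m+1)\,E_r\sum_{A\in\mathcal T:\,n(A)=m+1}\#\{B\in\mathcal T:B\subseteq A,\ n(B)\ge1\}\le C_mn^\theta .$$
Hence $n^{-\theta}N\to g_mb_sW$ in $L_1$. By taking differences in $m$, the number $N(j,s)$ of nodes with count $j\ge1$ and type $s$ also has a limit of this form.

The count in (ii) is $N(j,s)$ minus the number of such nodes whose parents have count at most $m$. The latter number is a fixed linear combination of the $N(j',s')$ with $j\le j'\le m$, plus a martingale with bounded increments and variance $O(n^\theta)$. This proves (ii).

For (iii), work under $P_T$, where $EW=1$. The first bound follows from $|\mathcal L|\le2|\mathcal U|$. By Jensen's inequality, replacing a node by its children does not increase the mean of the total weight $n(A)^\theta v_{s(A)}$. This gives the second bound. For the third, the expected number of nodes with count in $(m,2m]$ is asymptotic to $n^\theta(g_m-g_{2m})\sum_sb_s$. For large $m$, each such node has probability at least $1/C_\omega$ of taking state $T$ and giving its left child a count in $[(1-\omega)m,m]$. ∎

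### 2.3. The local shape of the marginal likelihood

For $m\ge1$, consider the *augmented experiment* in which we observe $\mathbf x$ and the states of the nodes in $\mathcal U$. Its likelihood is
$$M_n^m(\eta)=\prod_{A\in\mathcal U}\rho_{s(A),S(A)}\,B_{S(A)}(A)\prod_{A\in\mathcal L}\Phi_{s(A)}(A).\tag{2.2}$$
Here $B_\infty=1$,
$$B_t(A)=2^{n(A)}\frac{B(\alpha_t+n(A_0),\,\alpha_t+n(A_1))}{B(\alpha_t,\alpha_t)},$$
and $\Phi_s(A)$ is the marginal likelihood under $P_s$ of the rescaled data in $A$. When $n(A)\le1$, we have $\Phi_s(A)=1$.

Write $\ell_n=\nabla\log M_n$ and $\ell_n^m=\nabla\log M_n^m$, and put
$$\Delta_n=n^{-\theta/2}\ell_n,\qquad \Lambda_n(h)=\frac{M_n(\eta_0+n^{-\theta/2}h)}{M_n(\eta_0)}.$$
Define $\Lambda_n^m(h)$ in the same way from $M_n^m$. For distinct observations, $M_n$ is a finite sum of terms (2.2), each positive and smooth in $\eta$. Therefore
$$\Lambda_n(h)=E\{\Lambda_n^m(h)\mid\mathbf x\},\qquad \ell_n=E(\ell_n^m\mid\mathbf x).\tag{2.3}$$
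Likewise, $\ell_n^{m'}$ is a conditional expectation of $\ell_n^m$ when $m'\ge m$.

Let $u_A$ be the score of the factor at $A$ in (2.2), and let $I_s(j)$ be the Fisher information of $j$ observations under $P_s$. Put
$$G_n^m=n^{-\theta/2}\sum_{A\in\mathcal L}u_A,\qquad J_m=\sum_{j,s}\kappa_m(j,s)I_s(j).$$
Throughout, $Z$ is a standard bivariate normal vector independent of everything else. Convergence is called *stable* if the characteristic functions still converge after weighting by any integrable function of $Q$ and the states.

**Lemma 3.** *The following hold under each $P_r$, with $C$ independent of $m$.*

(i) *Uniformly in $\eta\in H$, both $E_r|\ell_n^m|^8$ and $E_r|\ell_n|^8$ are at most $Cn^{4\theta(\eta)}$.*

(ii) *As $n\to\infty$, $G_n^m\to(WJ_m)^{1/2}Z$ stably, and its covariance tends to $v_rJ_m$. The difference $n^{-\theta/2}\ell_n^m-G_n^m$ is uncorrelated with $G_n^m$ and has second moment at most $Cm^{-\theta}$.*

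(iii) *For fixed $h$ and $m$,*
$$\log\Lambda_n^m(h)=h'G_n^m-\tfrac12Wh'J_mh+e_n^m+o_P(1),\qquad E_r|e_n^m|\le C_hm^{-\theta/2}.$$

**Proof.** Examine the nodes of $\mathcal U$ from the top down, and then reveal the data in the nodes of $\mathcal L$ one at a time. The ratio of the factors at $A$ under $\eta_0+\epsilon$ and $\eta_0$ is a conditional likelihood ratio. Write it as $1+\epsilon'u_A+r_A$. We claim that, given the past and for small $\epsilon$,
$$Eu_A=0,\qquad Er_A=0,\qquad E|u_A|^8\le C_m,\qquad Er_A^2\le C_m|\epsilon|^4.\tag{2.4}$$

For $A\in\mathcal U$, the ratio is a conditional expectation of the likelihood ratio of $(S(A),Y(A))$. The Beta laws form a regular exponential family, so the last two bounds hold. In this case the constants are uniform in $m$, in the count, and in the hyperparameter.

For $A\in\mathcal L$, apply (2.2) inside $A$ with threshold $1$. The ratio is a conditional expectation of a product of $N$ factors, each drawn from a finite family of positive smooth functions. The Taylor remainder of this product is at most $C_m|\epsilon|^2N^2e^{C_m|\epsilon|N}$, and its score is at most $C_mN$. By Lemma 2(i), $N$ has a geometric tail, so the two bounds hold again. In both cases the means vanish because the ratio has mean $1$ for every $\epsilon$.

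When $m=1$, only $\mathcal U$ contributes to the score. The martingale form of Rosenthal's inequality gives
$$E_r|\ell_n^1|^8\le CE_r|\mathcal U_n^0|^4\le Cn^{4\theta}.$$
Conditional Jensen then proves (i).

Given the examination of $\mathcal U$, the scores $u_A$, $A\in\mathcal L$, are independent with covariances $I_{s(A)}(n(A))$. By Lemma 2(ii) and Lyapunov's theorem, the conditional characteristic function of $G_n^m$ converges in probability to $w\mapsto\exp(-Ww'J_mw/2)$. Every fixed node eventually belongs to $\mathcal U$, and $n(A_0)/n(A)\to Y(A)$. So every integrable function of $Q$ and the states is an $L_1$ limit of functions of the conditioning variables, and the convergence is stable. The rest of (ii) follows from the orthogonality of martingale increments and Lemma 2.

For (iii), take $\epsilon=n^{-\theta/2}h$. By (2.4), each of the nonnegative sums $\sum r_A^2$ and $\sum(\epsilon'u_A)^4$ has mean $O(n^{-\theta})$. The martingales $\sum r_A$ and $\sum[(\epsilon'u_A)^2-E\{(\epsilon'u_A)^2\mid\text{past}\}]$ have variance $O(n^{-\theta})$. Expanding the logarithm gives
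$$\log\Lambda_n^m(h)=\sum_A\epsilon'u_A-\tfrac12\sum_AE\{(\epsilon'u_A)^2\mid\text{past}\}+o_P(1).$$
The nodes in $\mathcal L$ give the two main terms of (iii), and those in $\mathcal U$ give $e_n^m$. ∎

The next lemma is the central step. It shows that the revealed states contribute almost nothing to the score.

**Lemma 4.** *The matrices $J_m$ converge to $J=\lim_nn^{-\theta}I_T(n)$. Under $P_T$ and under $P_0$,*
$$\lim_{m\to\infty}\limsup_{n\to\infty}E|G_n^m-\Delta_n|^2=0 .$$

**Proof.** *Step 1: an upper bound on the information.* Conditioning reduces covariance. By Lemma 3(ii), it follows that $w'J_{m'}w\le w'J_mw+Cm^{-\theta}$ for unit vectors $w$ and $m'\ge m$. Hence $J_m$ converges to some $J$. Put $\tau=\operatorname{tr}J$ and $i_s(j)=\operatorname{tr}I_s(j)/(v_sj^\theta)$. By (2.3) and Lemma 3(ii),
$$\limsup_{j\to\infty}i_s(j)\le\tau\quad\text{for every }s.\tag{2.5}$$

*Step 2: the bound is attained for type $T$.* We have $\operatorname{tr}J_m=\sum_{j,s}p_m(j,s)i_s(j)$, where $p_m(j,s)=\kappa_m(j,s)v_sj^\theta$. By Lemma 2(iii), these weights sum to at most $1$, and their mass on any bounded range of $j$ tends to $0$. Their mass on the window $\{s=T,\ j\ge(1-\omega)m\}$ is at least $1/C_\omega$.

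Information increases with the sample size, so $i_T(j)\le(1-\omega)^{-\theta}i_T(m)$ in this window. Together with (2.5), this gives, for every $\varepsilon>0$,
$$\operatorname{tr}J_m\le\tau+\varepsilon-C_\omega^{-1}\{\tau-(1-\omega)^{-\theta}i_T(m)\}_++o(1).$$
The left side tends to $\tau$. Letting $\varepsilon\downarrow0$ and then $\omega\downarrow0$ shows that $i_T(m)\to\tau$.

By (2.3), $E_T|\ell_n^m-\ell_n|^2=E_T|\ell_n^m|^2-\operatorname{tr}I_T(n)$. Consequently
$$\limsup_n\,n^{-\theta}E_T|\ell_n^m-\ell_n|^2\le\operatorname{tr}J_m+Cm^{-\theta}-\tau,$$
which tends to $0$ as $m\to\infty$. This proves the lemma under $P_T$ and identifies $J$. Write $\Delta_n^*$ for the normalized score of the model with root type $T$. By Lemma 3(ii), $\Delta_n^*\to(WJ)^{1/2}Z$ stably under $P_T$.

*Step 3: root type $0$.* It suffices to prove the following claim. For every $\varepsilon>0$ and all large $m$, there are functions $g_n$ of $\mathbf x$ such that
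$$\limsup_nP(|G_n^m-g_n|>\varepsilon)\le\varepsilon.\tag{2.6}$$
Indeed, $n^{-\theta/2}\ell_n^m$ is close to $G_n^m$ in $L_2$ and is bounded in $L_8$. So (2.6) makes it close in $L_2$ to a truncation of $g_n$. It is at least as close to $\Delta_n$, which is its $L_2$ projection on the functions of $\mathbf x$.

Under (U), we have $P_0\le CP_T$, and we take $g_n=\Delta_n^*$.

Under (D), let $\Pi_s$ be the law of $Q$ under $P_s$. By the Lebesgue decomposition, there is a set $\mathfrak B$ with $\Pi_T(\mathfrak B)=1$ on which every $\Pi_s$ is absolutely continuous with respect to $\Pi_T$. Use the corresponding density as the weight in the stable convergence of Step 2. By Lemma 1(iv), we obtain under every $P_s$ that
$$\mathbf 1(Q\in\mathfrak B)\Delta_n^*\ \to\ \mathbf 1(Q\in\mathfrak B)(WJ)^{1/2}Z\quad\text{in law}.\tag{2.7}$$

Let $Q_A$, $\Delta^*(A)$ and $G^m(A)$ denote $Q$, $\Delta^*$ and $G^m$ for the rescaled subtree at $A$. Fix a level $k$, and with sums over the nodes of that level put
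$$g_n=\sum_A\{n(A)/n\}^{\theta/2}\,\mathbf 1(Q_A\in\mathfrak B)\,\Delta^*(A).$$
The finitely many indicators $\mathbf 1(A\in\mathcal T,\ Q_A\in\mathfrak B)$ are functions of $Q$, which the infinite sample determines. So $g_n$ equals a function of $\mathbf x$ with probability tending to $1$. Also with probability tending to $1$,
$$G_n^m=\sum_A\{n(A)/n\}^{\theta/2}\,G^m(A).$$

Condition on the masses and types down to level $k$, and on the level-$k$ interval containing each observation. The subtrees are independent, and $n(A)/n\to Q(A)$. At nodes of type $T$, the terms of the two sums agree in the limit $n\to\infty$, $m\to\infty$, by Step 2.

By (2.7) and Lemma 3(ii), the remaining part of each sum converges in law to a centered vector with second moment at most $C\sum_{s(A)\ne T}Q(A)^\theta$. The expectation of this bound is at most $C\Pr(\sigma_k\ne T)$, where $\sigma$ is the chain in the proof of Lemma 1. Under (D), type $T$ is absorbing for that chain, so the bound tends to $0$ as $k\to\infty$. Taking $k$ large proves (2.6). ∎

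**Theorem 1 (Local asymptotic mixed normality).** *In the model of Section 2.1, under (U) or (D), we have $\Delta_n\to(WJ)^{1/2}Z$ stably and $n^{-\theta}I_0(n)\to(EW)J$. For every $h\in\mathbb R^2$,*
$$\log\Lambda_n(h)=h'\Delta_n-\tfrac12Wh'Jh+o_P(1).$$

**Proof.** The first two claims follow from Lemmas 3(ii) and 4. Put
$$\tilde\Lambda_n=\exp\{h'\Delta_n-\tfrac12E(W\mid\mathbf x)h'Jh\}.$$
This is a function of $\mathbf x$, and $E(W\mid\mathbf x)\to W$ by Lemma 1(iv). By Lemmas 3(iii) and 4, we may choose $m_n\to\infty$ so slowly that $\Lambda_n^{m_n}(h)-\tilde\Lambda_n\to0$ in probability.

The variables $\Lambda_n^{m_n}(h)$ are nonnegative with mean $1$, and their limit law also has mean $1$. They are therefore uniformly integrable, and
$$\lim_{R\to\infty}\limsup_nE\big|\Lambda_n^{m_n}(h)-\min(\tilde\Lambda_n,R)\big|=0.$$
By (2.3), the same holds with $\Lambda_n(h)$ in place of $\Lambda_n^{m_n}(h)$. Hence
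$$E|\Lambda_n^{m_n}(h)-\Lambda_n(h)|\to0.\tag{2.8}$$
Since $\log\tilde\Lambda_n$ is tight, the expansion follows. ∎

Remark: The limit of $\Lambda_n(h)$ is positive and has mean $1$. So the laws of $\mathbf x$ at $\eta_0$ and at $\eta_0+n^{-\theta/2}h$ are mutually contiguous.

### 2.4. The empirical Bayes estimate

We must still show that $J$ is nonsingular and that distant hyperparameters have small likelihood. Both facts will come from explicit tests.

For later use, we now write $T_0$ for the true number of states and fix a bound $\bar T\ge T_0$. An *alternative* is a pair $(\eta,T)$ with $\eta\in H$, where $T=T_0$ under (D), and $T\le\bar T$ under (U). Its *distance* is $d=|\eta-\eta_0|$ if $T=T_0$, and $d=1$ otherwise.

**Lemma 5.** *There are constants $L$ and $C$ with the following property. For every alternative, there is a function $g$ of $L$ observations such that*

(i) *$|g|\le1$;*

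(ii) *$g$ has mean $0$ for uniform observations, and under the alternative with any root type;*

(iii) *$g$ has mean at least $d/C$ under the true model with any root type.*

**Proof.** Let $\delta$ be the point mass at $1/2$. Given $S(\Omega)=t\le T$, the pair $(Y(\Omega),Y(\Omega_0))$ has law
$$R_t(\eta)=\beta_{\alpha_t}\otimes\mu_t,\qquad \mu_t=\sum_{u\le T}\rho_{t,u}\beta_{\alpha_u}+\rho_{t,\infty}\delta .$$
Given $S(\Omega)=\infty$, its law is $R_\infty=\delta\otimes\delta$.

Let $\mathcal P$ be the functions of $(y,y')$ that are polynomials in $y$ and $yy'$. These are polynomials in the masses of two intervals, so each has a bounded unbiased estimator based on finitely many observations. They also determine finite signed measures on $(0,1)^2$. Thus their integrals against finitely many linearly independent signed measures can be prescribed at will.

It suffices to find, for each alternative, an $f\in\mathcal P$ such that
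$$R_t(\eta)f=0\ \text{ for all }t,\qquad \sum_t\rho_{s,t}(\eta_0)R_t(\eta_0)f\ge d/C\ \text{ for all }s,\tag{2.9}$$
with all the $f$'s in a bounded subset of one finite-dimensional space. We use the fact that $\delta$, together with $\beta_\alpha$ and $\partial_\alpha\beta_\alpha$ for finitely many distinct $\alpha$, is a linearly independent family. This holds because the functions $w^\alpha$ and $w^\alpha\log w$ of $w=y(1-y)$ are linearly independent.

*Alternatives near the truth.* Fix a unit vector $h=(h_a,h_\gamma)$. At $\eta_0$, the measures $R_t$ (all $t$) and $\partial_hR_t$ ($t\le T$) are linearly independent. To see this, suppose that $\sum p_tR_t+\sum q_t\partial_hR_t=0$. Independence in the first coordinate gives
$$p_\infty=0,\qquad q_th_a=0,\qquad p_t\mu_t+q_t\partial_h\mu_t=0.$$
Taking total masses gives $p_t=0$. If $h_a\ne0$, then $q_t=0$. If $h_a=0$, then $\partial_h\mu_t\ne0$ because $\partial_\gamma\rho_{t,t}>0$, so again $q_t=0$.

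Choose $f_h\in\mathcal P$ with $R_t(\eta_0)f_h=0$ for all $t$ and $\partial_hR_t(\eta_0)f_h=-2$ for $t\le T$. For $u\le T$, choose $e_u\in\mathcal P$ with $R_t(\eta_0)e_u=\mathbf 1(t=u)$ for all $t$. Let $\eta=\eta_0+d\tilde h$, where $d$ is small and $\tilde h$ is a unit vector near $h$. The system
$$\sum_{u\le T}z_uR_t(\eta)e_u=-R_t(\eta)f_h,\qquad t\le T,$$
has a matrix within $O(d)$ of the identity. Its solution therefore satisfies $d\le z_u\le3d$. The function $f=f_h+\sum z_ue_u$ has $R_t(\eta_0)f=z_t$ for $t\le T$, and it satisfies (2.9). Compactness of the unit circle covers a neighborhood of $\eta_0$.

*Other alternatives.* Fix $(\eta_1,T)\ne(\eta_0,T_0)$. We claim that $R_{T_0}(\eta_0)$ is not in the span of the other $R_t(\eta_0)$ and all the $R_u(\eta_1)$. Otherwise, independence in the first coordinate would give a state $u$ with $\alpha_u(\eta_1)=a_0$ and $\mu_u(\eta_1)=\mu_{T_0}(\eta_0)$.

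Under (D), the latter mixture has only one Beta component, which forces $u=T$. Under (U), each mixture contains all the Beta components of its model, which forces $T=T_0$ and $u=T$. In both cases $a_1=a_0$, and equality of $\rho_{T,T}$ gives $\gamma_1=\gamma_0$. This is a contradiction.

So some $f_1\in\mathcal P$ has integral $1$ against $R_{T_0}(\eta_0)$ and $0$ against all the other measures. For $\eta$ near $\eta_1$, correct $f_1$ as above, using functions dual to the $R_u(\eta_1)$. The correction tends to $0$ as $\eta\to\eta_1$. Since $\rho_{s,T_0}(\eta_0)\ge1/C$, (2.9) holds near $\eta_1$. Compactness completes the proof. ∎

**Lemma 6.** *For every $\varepsilon>0$, there are events $F_n$ with $\limsup_nP(\mathcal E\setminus F_n)\le\varepsilon$ and a constant $C$ such that, for all large $n$ and every alternative,*
$$E\Big[\Big\{\frac{M_n(\eta,T)}{M_n(\eta_0,T_0)}\Big\}^{1/2};\,F_n\Big]\le2\exp(-n^\theta d^2/C).$$

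**Proof.** Fix a large $m\ge2L$. Call a dyadic interval $B$ *uneven* if $n(B)>m$ and $|n(B_0)-n(B_1)|>n(B)^{2/3}$. Let $\mathcal C$ be the set of dyadic intervals with $L\le n(A)\le m$ whose proper ancestors are all uneven. This is an observable family of disjoint intervals. Put
$$F_n=\{|\mathcal C|\le C_1n^\theta,\ |\mathcal C\cap\mathcal T|\ge n^\theta/C_1\}.$$

Inside a stopped node, Hoeffding's inequality shows that an interval is uneven with conditional probability at most $2\exp(-m^{1/3}/2)\le1/4$. So each stopped node in $\mathcal U$ contains on average at most $\sum_{i\ge1}2^i4^{-i}=1$ member of $\mathcal C$. Hence $E|\mathcal C|\le3E|\mathcal U|\le Cn^\theta$.

By Lemma 2, the number of nodes in $\mathcal L$ with count at least $L$, divided by $(n/m)^\theta$, converges to a limit that is at least $W/C$. Such a node is missing from $\mathcal C$ only if one of its ancestors is not uneven.

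A nonstopped node of count $j>m$ fails to be uneven with probability at most $Cj^{-1/3}$, because the Beta-binomial probabilities on $[j/4,3j/4]$ are at most $C/j$. Given its state and its children's counts, it has on average at most $C(j/m)^\theta$ descendants in $\mathcal L$. Grouping these ancestors by count, the expected number of missing nodes is at most
$$C\sum_{i\ge0}\Big(\frac n{2^im}\Big)^\theta(2^im)^{-1/3}\,2^{i\theta}\le Cm^{-1/3}(n/m)^\theta .$$
Since $W>0$ on $\mathcal E$, Markov's inequality gives $\limsup_nP(\mathcal E\setminus F_n)\le\varepsilon$ when $m$, and then $C_1$, are large.

Let $g(A)$ be the function of Lemma 5 applied to the first $L$ rescaled observations in $A$. Condition on the states in $\mathcal U$, and on the counts of all dyadic intervals whose parents have count greater than $m$. This determines $\mathcal C$ and $F_n$. Under either model, the samples in the intervals of $\mathcal C$ are conditionally independent. Each follows the law of its type if the interval is a node, and is uniform otherwise.

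Thus $\sum_{A\in\mathcal C}g(A)$ has conditional mean $0$ under the alternative. Under the truth, its conditional mean on $F_n$ is at least $2n^\theta d/C_2$, for some constant $C_2$. Define the observable event
$$D_n=\Big\{|\mathcal C|\le C_1n^\theta,\ \sum_{A\in\mathcal C}g(A)\ge n^\theta d/C_2\Big\}.$$
By Hoeffding's inequality, both $P_{\eta,T}(D_n)$ and $P(F_n\setminus D_n)$ are at most $\exp(-n^\theta d^2/C)$. By Cauchy–Schwarz, the expectation in the lemma is at most $P_{\eta,T}(D_n)^{1/2}+P(F_n\setminus D_n)^{1/2}$. ∎

**Theorem 2 (Limit law of the empirical Bayes estimate).** *In the model of Section 2.1, under (U) or (D), the matrix $J$ is positive definite. Let $T=T_0$ be known, and let $\hat\eta_n$ maximize $M_n$ over $H$. Conditionally on $\mathcal E$, the following hold.*

(i) *The estimate satisfies*
$$n^{\theta/2}(\hat\eta_n-\eta_0)=(WJ)^{-1}\Delta_n+o_P(1)\ \to\ (WJ)^{-1/2}Z\quad\text{in law}.$$

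(ii) *The statistic $2\log\{M_n(\hat\eta_n)/M_n(\eta_0)\}$ converges in law to $\chi_2^2$.*

(iii) *Under any hyperprior with a continuous positive density on $H$, the total variation distance between the posterior of $n^{\theta/2}(\eta-\hat\eta_n)$ and $N(0,(WJ)^{-1})$ tends to $0$ in probability.*

*Conditionally on $\mathcal E^c$, no estimator is consistent at two different values of $\eta$.*

**Proof.** Lemma 6 gives
$$E[\Lambda_n(h)^{1/2};F_n]\le2e^{-|h|^2/C}\quad\text{on } H_n=n^{\theta/2}(H-\eta_0).$$
Suppose that $Jh=0$ for some $h\ne0$. By Theorem 1, $\Lambda_n(rh)\to1$ in probability for every $r$. Letting $r\to\infty$ forces $P(F_n)\to0$, which is impossible for $\varepsilon<P(\mathcal E)$. So $J$ is positive definite.

Put $\phi_n=\Lambda_n^{1/8}$ and $\eta=\eta_0+n^{-\theta/2}h$. Since $\theta(\cdot)$ is Lipschitz on $H$, a change of measure and Lemma 3(i) give
$$E|\nabla\phi_n(h)|^8=8^{-8}n^{-4\theta}E_\eta|\ell_n(\eta)|^8\le Cn^{4\{\theta(\eta)-\theta\}}\le Ce^{C|h|}.\tag{2.10}$$
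Also $E\phi_n^8=1$. By Morrey's inequality, the processes $\phi_n$ are tight in the uniform norm on each bounded set. So the expansion in Theorem 1 holds uniformly on bounded sets.

On a unit square, the Gagliardo–Nirenberg inequality reads
$$\sup|\phi|\le C\big(\|\phi\|_4+\|\phi\|_4^{1/2}\|\nabla\phi\|_4^{1/2}\big).$$
Apply it to $\phi_n\mathbf 1(F_n)$ on a unit square in $H_n$ at distance $r$ from the origin. Lemma 6, (2.10) and Hölder's inequality bound the expected supremum by $C\exp(Cr-r^2/C)$. Cover $H_n$ by such squares with bounded overlap and sum. Since $\varepsilon$ is arbitrary,
$$\sup_{h\in H_n,\,|h|>R}\Lambda_n(h)+\int_{H_n\cap\{|h|>R\}}\Lambda_n(h)\,dh\ \to\ 0\tag{2.11}$$
in probability on $\mathcal E$, as $n\to\infty$ and then $R\to\infty$.

As $\Lambda_n(0)=1$, the maximizer of $\Lambda_n$ is tight on $\mathcal E$. There $W>0$, so $\log\Lambda_n$ is locally uniformly close to a strictly concave quadratic. That quadratic has maximizer $(WJ)^{-1}\Delta_n$ and maximum $\frac12\Delta_n'(WJ)^{-1}\Delta_n$. Stable convergence now gives (i) and (ii). The posterior density of $h$ is proportional to $\Lambda_n(h)$ times the rescaled hyperprior density. So the uniform expansion and (2.11) give (iii).

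On $\mathcal E^c$, only finitely many states and Beta variables are drawn. The joint laws of $Q$ and the infinite sample for different $\eta$, restricted to $\mathcal E^c$, are therefore equivalent. A limit in probability under one of them is also the limit under the others. ∎

Remark: The expansion in (i) is that of an efficient estimator in a mixed normal experiment [9]. By (ii), the set $\{\eta:M_n(\eta)\ge0.05\,M_n(\hat\eta_n)\}$ has asymptotic coverage $95\%$ given $\mathcal E$. Computing it requires no knowledge of $\theta$, $J$ or $W$.

### 2.5. The number of shrinkage states

Now let $(\hat\eta_n,\hat T_n)$ maximize $M_n(\eta,T)$ over $H\times\{1,\dots,\bar T\}$, and put
$$\mathcal R_n(T)=\frac{\max_{\eta\in H}M_n(\eta,T)}{\max_{\eta\in H}M_n(\eta,T_0)}.$$

**Theorem 3 (Learning the number of states).** *Let the data follow the model of Section 2.1 with $T_0\le\bar T$ states, and condition on $\mathcal E$.*

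(i) *Under (U), $\hat T_n=T_0$ with probability tending to $1$.*

(ii) *Under (D), no estimator of $T$, or of $c$, is consistent at both $(\eta_0,T_0)$ and $(\eta_0,T_0+1)$. Nevertheless, $n^{\theta/2}(\hat\eta_n-\eta_0)$ has the limit law given in Theorem 2(i).*

(iii) *Under (D), $\mathcal R_n(T)$ converges in probability to a finite limit $\mathcal R(T)$, which is almost surely positive for $T\ge T_0$. For $T<T_0$, almost surely $\mathcal R(T)=0$ exactly when infinitely many nodes have states in $\{1,\dots,T_0-T\}$. This event has positive probability if and only if*
$$e^{-\gamma_0}+e^{-2\gamma_0}+\dots+e^{-(T+1)\gamma_0}<1.\tag{2.12}$$

**Proof.** For (i), fix $T\ne T_0$ and repeat the proof of (2.11) with $M_n(\eta,T)$ in the numerator. Lemma 6 now gives the bound $2\exp(-n^\theta/C)$ everywhere. The number of squares and the gradient moments are polynomial in $n$. So $\mathcal R_n(T)\to0$ in probability on $\mathcal E$.

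Assume (D) from here on. Give state $t$ of the $T$-state model the *rank* $T+1-t$, and give the stopping state rank $0$. In terms of ranks, the pseudo-counts and transitions do not depend on $T$. The models differ only in the law of the root's state. Thus $P_{\eta,T}$ has a bounded density $q_T(S(\Omega))$ with respect to $P_{\eta,\bar T}$, and this density is free of $\eta$.

In particular, $P_{\eta_0,T_0}\ll P_{\eta_0,T_0+1}$. Since $c=2a10^{1-T}$, this proves the first claim of (ii). It also shows that $\theta$, $W$ and $J$ are common to all the models.

Work under $\bar P=P_{\eta_0,\bar T}$, and let $\Lambda_n$ and $\Delta_n$ refer to this largest model. Let $\Pi^T$ be the law of $Q$ under $(\eta_0,T)$. By martingale convergence,
$$\bar E(q_T\mid\mathbf x)\to f_T:=\frac{d\Pi^T}{d\Pi^{\bar T}}(Q).$$
Combining this with (2.8) gives
$$\frac{M_n(\eta_0+n^{-\theta/2}h,\,T)}{M_n(\eta_0,\bar T)}=\bar E\{q_T\Lambda_n^{m_n}(h)\mid\mathbf x\}=f_T\Lambda_n(h)+o_P(1).$$
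This approximation is uniform on bounded sets, because (2.10) also holds with this numerator. The left side is at most $C\Lambda_n(h)$, so (2.11) controls large $h$.

Hence, on $\mathcal E$, the maximum of the left side is $f_T\exp\{\frac12\Delta_n'(WJ)^{-1}\Delta_n\}+o_P(1)$. Where $f_T>0$, the maximizer is $(WJ)^{-1}\Delta_n+o_P(1)$. These statements, and the stable convergence of $\Delta_n$, transfer to $P\ll\bar P$. Under $P$, we have $f_{T_0}>0$ almost surely, so $f_{\hat T_n}>0$ with probability tending to $1$ on $\mathcal E$. This completes (ii) and gives $\mathcal R(T)=f_T/f_{T_0}$.

It remains to decide when $f_T=0$. Let $\mathcal N$ be the event that infinitely many nodes have rank greater than $T$. It is empty when $T\ge T_0$.

*Outside $\mathcal N$, the limit is positive.* There is a level $k$ at which all nodes have rank at most $T$. Condition on the states down to level $k$, and replace every rank $r$ by $\min(r,T)$. The new configuration has positive probability in the $T$-state model. The two conditional laws of $Q$ differ only in finitely many Beta distributions, so they are equivalent. There are countably many configurations. Hence the law of $Q$ on $\mathcal N^c$ is absolutely continuous with respect to $\Pi^T$, and $f_T>0$ almost surely on $\mathcal N^c$.

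*On $\mathcal N$, the limit is zero.* We use a first moment bound over paths, as in the trail detection problem of [1]. Put $V=-\log\{4Y(1-Y)\}$. The density of $\beta_\alpha$ is proportional to $e^{-\alpha V}$ times a fixed function. So $V$ decreases stochastically in $\alpha$, and we write $\bar V(\alpha)$ for its mean. Since $4Y(1-Y)\sim\mathrm{Beta}(\alpha,1/2)$, its variance is a difference of trigamma functions:
$$\operatorname{Var}_\alpha V=\psi'(\alpha)-\psi'(\alpha+\tfrac12)=\int_0^\infty\frac{te^{-\alpha t}}{1+e^{-t/2}}\,dt\ge\frac1{2\alpha^2}.$$

Let $\alpha=a_010^{1-T}$ be the smallest pseudo-count of the $T$-state model. On $\mathcal N$, deceleration and König's lemma give an infinite path from the root on which all ranks exceed $T$. The leftmost such path depends only on the states, and its pseudo-counts are at most $\alpha/10$. By the strong law of large numbers, the averages of $V$ along this path have limit at least $\bar V(\alpha/10)$.

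In the $T$-state model, given the states, the variables $V$ on dyadic intervals are independent. Each is stochastically at most $V$ under $\beta_\alpha$. With $\lambda=9\alpha/10$, Taylor's formula for the cumulant function gives
$$\lambda\bar V(\alpha/10)-\log E_\alpha e^{\lambda V}=\int_{\alpha/10}^\alpha(\alpha-z)\operatorname{Var}_zV\,dz\ge\frac{9-\log10}2>\log2.$$
There are at most $2^k$ paths of length $k$ from the root. Fix a small $\varepsilon>0$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely none of these paths has average above $\bar V(\alpha/10)-\varepsilon$ once $k$ is large. So on $\mathcal N$, the distribution $Q$ lies in a $\Pi^T$-null set, and $f_T=0$ almost surely.

*The probability of $\mathcal N$.* Along an infinite path the rank is eventually constant. The descendants of a rank-$r$ node that retain rank $r$ form a Galton–Watson process. Its offspring law is binomial with two trials and success probability $(1+e^{-\gamma_0}+\dots+e^{-r\gamma_0})^{-1}$. It survives with positive probability exactly when $\sum_{i=1}^re^{-i\gamma_0}<1$. Among the ranks greater than $T$, this condition is weakest at $r=T+1$. The root has that rank with positive probability when $T<T_0$. This gives (2.12). ∎

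## 3. Examples

**Example 1 (Continued).** Under (D) with $a=1$, equation (2.1) becomes $2/(1+\theta)=1+e^{-\gamma}$, so
$$\theta=\tanh(\gamma/2).$$
At $\gamma=\log3$ this gives the rate $n^{-1/4}$, so halving the error takes sixteen times as many observations. The rate becomes arbitrarily slow as $\gamma\downarrow0$, and it approaches $n^{-1/2}$ as $\gamma\to\infty$. Here greater stickiness gives a faster rate, because it keeps more of the tree from stopping.

**Example 2 (The APT against the OPT).** The one-state APT is an OPT with pseudo-count $a$ and, below the root, stopping probability $1/(1+e^\gamma)$. Suppose that the data come from a decelerating APT with $T_0\ge2$, and condition on $\mathcal E$. For $T=1$, condition (2.12) reads
$$\gamma_0>\log\frac{1+\sqrt5}2 .$$
At or below this threshold, the ratio of the maximized likelihoods has a finite positive limit, even though the OPT is the wrong model. Above it, the ratio in favor of the APT diverges with positive probability. The thresholds for other values of $T<T_0$ are as follows.

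| States in the smaller model | 1 | 2 | 3 | $T\to\infty$ |
|---|---|---|---|---|
| Threshold for $e^{\gamma_0}$ | 1.618 | 1.839 | 1.928 | 2 |
| Threshold for $\gamma_0$ | 0.481 | 0.609 | 0.656 | 0.693 |

In the comparison reported in [14], the OPT's pseudo-count is held at $1/2$. Suppose that we impose this restriction within $H$, and that $a_0\ne1/2$. Then (2.11) shows that the ratio diverges on $\mathcal E$ even when $T_0=1$. To measure the evidence for additional states, the pseudo-count should therefore be fitted in both models.

## 4. Concluding remarks

When the generating tree is infinite, one sample determines all three hyperparameters of the unrestricted APT. For the decelerating APT, it determines $\gamma$ and $c\,10^{T-1}$, but not $c$ and $T$ separately. The largest pseudo-count is thus the natural quantity to report in place of $c$.

These results concern data generated from the model, and they do not describe the fitted hyperparameters at a fixed smooth density. They also require an untruncated tree, since truncation at a fixed level makes $\mathcal E$ empty. We have not treated randomized partitioning. The tests in Lemma 6 use the fact that the possible nodes form a known tree, and a different construction is needed when the splitting directions are hidden as well.
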